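# A CRITERION FOR CONDITION $\mathbf H$ IN REARRANGEMENT INVARIANT SPACES WITH THE FATOU PROPERTY, AND THE ACCURACY OF THE MONTE CARLO METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the rearrangement invariant spaces with the Fatou property in which independent centered random variables satisfy $\|\sum\xi_i\|^p\le C\sum\|\xi_i\|^p$ for a given $1<p\le2$. For $p=2$ this is condition $\mathbf H$. The criterion is explicit for the spaces $\mathbf F_\psi(\Omega)$ and for Orlicz spaces. The exponent of convergence of the Monte Carlo method is found for every rearrangement invariant norm with the Fatou property.

2020 *Mathematics Subject Classification.* Primary 60E15, 46E30; Secondary 60G50, 65C05.

*Key words and phrases.* Condition $\mathbf H$, von Bahr–Esseen inequality, spaces $\mathbf F_\psi(\Omega)$, Orlicz spaces, Monte Carlo method.

## 1. Introduction

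Kozachenko and Mlavets [1] estimate how many trials the Monte Carlo method needs to reach a given accuracy and reliability in $C(T)$. They work in the spaces $\mathbf F_\psi(\Omega)$ of Ermakov and Ostrovskiĭ [2], and their estimates rest on condition $\mathbf H$:
$$\Big\|\sum_{i=1}^n\xi_i\Big\|^2\le C\sum_{i=1}^n\|\xi_i\|^2\qquad\text{for independent centered }\xi_i .$$
Sufficient conditions for it are given in [3] and [4, §2.3]. We determine which rearrangement invariant spaces with the Fatou property satisfy it. We do the same for the inequality with exponent $1<p<2$, which goes back to von Bahr and Esseen [5].

The closest earlier result is due to Braverman [6, Theorem II.2.4]; see also [7, §2.3]. A space *with the Kruglov property* satisfies $\mathbf H$ if and only if it is contained in $L_2$ and has an upper $2$-estimate. The Kruglov property means that the space is closed under compound Poisson sums, and it allows one to replace independent summands by disjoint ones. It fails for the space of sub-Gaussian variables, although $\mathbf H$ holds there. Exponential Orlicz spaces are treated separately in [6] and [8]. Sukochev and Zanin [9] asked when sums of $n$ independent copies grow at most like $n^q$ with $q<1$, and answered this for Lorentz spaces. Adamczak and Kutek [10] described the Orlicz spaces that satisfy the related Hoffmann-Jørgensen inequality.

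We assume the Fatou property throughout, but not the Kruglov property. Theorem 3.2 shows that $\mathbf H$ holds if and only if the norm controls three ways in which a sum becomes large: a Gaussian fluctuation, one large summand, and several prescribed summands that are large together. For identically distributed summands, the last two requirements reduce to norm bounds for two changes of variable (Theorem 3.3). This answers the question of [9] for all spaces with the Fatou property (Theorem 5.1). Two special cases of the criterion are as follows.

- The space $\mathbf F_\psi(\Omega)$ satisfies $\mathbf H$ if and only if $u^{-1/2}\inf_{q\ge1}e^{u/q}\psi(q)$ is almost increasing on $[1,\infty)$.
- An Orlicz space $L_U(\Omega)$ satisfies $\mathbf H$ if and only if $U(x)/x^2$ is almost increasing and $\ln(1+U(x))/x^2$ is almost decreasing on $[1,\infty)$.

Condition $\mathbf H$ also turns out to be equivalent to a concentration inequality for Lipschitz functionals, of the kind obtained for sub-Gaussian and subexponential variables in [11] and [12]. If $\mathbf H$ fails in $\mathbf F_\psi(\Omega)$, then no randomized method with $n$ nodes has an error bound $Cn^{-1/2}\|f\|$ in this norm (Theorem 5.3).

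Two-sided estimates for an individual sum were found by Latała [13] and by Hitczenko and Montgomery-Smith [14]; we do not use them. Separating the largest summands from a bounded remainder is a classical device (see [8]), and the remainder is handled by Yurinskiĭ's martingale method [15]. The new step is a truncation that depends on the rank of each summand. It shows that the freedom to choose *which* summands are large imposes no further condition on the space.

Section 2 contains definitions and lower bounds for sums. The criteria are proved in Section 3 and applied to particular spaces in Section 4. Section 5 deals with the Monte Carlo method.

## 2. Rearrangement invariant spaces of random variables

Throughout, $1<p\le2$, $p'=p/(p-1)$, and $\|\xi\|_q=(\mathsf E|\xi|^q)^{1/q}$. The letter $w$ denotes a random variable with $\mathsf P\{w>u\}=e^{-u}$, $u\ge0$. The constants $C$ and $K$ depend only on the space and on $p$, and $C$ may change from line to line. A positive function $h$ is *almost increasing* if $\sup_{u\le v}h(u)/h(v)<\infty$, and *almost decreasing* if $1/h$ is almost increasing. We write
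$$\xi^*(t)=\inf\{\lambda\ge0:\mathsf P\{|\xi|>\lambda\}\le t\}.$$

**Definition 2.1** ([16]). Let $X$ be a Banach space of measurable functions on $(0,1)$ with $\|1\|=1$, and put $\|f\|=\infty$ for $f\notin X$. We call $X$ a *rearrangement invariant space with the Fatou property* if $g^*\le f^*$ implies $\|g\|\le\|f\|$, and $f_k\to f$ almost everywhere implies $\|f\|\le\liminf\|f_k\|$.

From now on, $X$ is such a space. For a random variable on any probability space, put $\|\xi\|=\|\xi^*\|$. We use the following standard facts [16, Chapters 1–3]. This functional is a norm, $\mathsf E|\xi|\le\|\xi\|$, and inclusions between such spaces are continuous. Moreover, for $s\ge1$,
$$\mathsf P\{|\eta|>\lambda\}\le s\,\mathsf P\{|\xi|>\lambda\}\ \text{ for all }\lambda>0\quad\Longrightarrow\quad\|\eta\|\le s\|\xi\|.\tag{1}$$

**Definition 2.2.** A *profile* is a nondecreasing function $x\colon[0,\infty)\to[0,\infty)$. The profile of a random variable $\xi$ is $x(u)=\xi^*(e^{-u})$. We also put
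$$\Psi(u)=1/\|\mathbf 1\{w\ge u\}\|,\qquad u\ge0.$$

If $x$ is the profile of $\xi$, then $x(w)$ is distributed as $|\xi|$ and $\mathsf P\{|\xi|>x(u)\}\le e^{-u}$. The function $\Psi$ is nondecreasing, $\Psi(0)=1$, and
$$\Psi(u+s)\le e^s\Psi(u),\qquad x(u)\le\Psi(u)\|x(w)\|\tag{2}$$
for all $u,s\ge0$ and every profile $x$.

**Example 2.1.** Let $\psi$ be continuous, increasing and unbounded on $[1,\infty)$, and normalized by $\psi(1)=1$. The space $\mathbf F_\psi(\Omega)$ has the norm $\sup_{q\ge1}\|\xi\|_q/\psi(q)$. Here $\Psi(u)=\inf_{q\ge1}e^{u/q}\psi(q)$.

**Example 2.2.** Let $U\colon[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $U(0)=0$ and $U(1)=1$. The Orlicz space $L_U(\Omega)$ has the norm $\inf\{r>0:\mathsf E\,U(|\xi|/r)\le1\}$. Here $\Psi(u)=U^{-1}(e^u)$.

**Definition 2.3.** Condition $\mathbf H_p$ holds in $X$ if
$$\Big\|\sum_{i=1}^n\xi_i\Big\|\le C\Big(\sum_{i=1}^n\|\xi_i\|^p\Big)^{1/p}$$
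for all $n$ and all independent centered $\xi_i$. Condition $\mathbf H_p^0$ is the same requirement for identically distributed $\xi_i$ only. Thus $\mathbf H=\mathbf H_2$.

For profiles $x_1,\dots,x_n$, define a new profile
$$x_\square(u)=\sup\Big\{\sum_{i\in I}x_i(u_i):\ I\subset\{1,\dots,n\},\ u_i\ge1,\ \sum_{i\in I}u_i\le u\Big\},$$
where an empty sum is zero. Independent variables with these profiles reach the levels $x_i(u_i)$ together with probability at least $e^{-u}$.

**Definition 2.4.** We introduce three conditions on $X$.

- $\mathbf G$: $X\subset L_2$ and $\|\sqrt w\|<\infty$.
- $\mathbf M_p$: $\|\max_i|\xi_i|\|\le C(\sum_i\|\xi_i\|^p)^{1/p}$ for all finite families of random variables.
- $\mathbf J_p$: $\|x_\square(w)\|\le C(\sum_i\|x_i(w)\|^p)^{1/p}$ for all finite families of profiles.

We also put
$$\mu(n)=\sup\|x(w+\ln n)\|,\qquad\nu(n)=\sup\|x(w/n)\mathbf 1\{w\ge n\}\|,$$
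where both suprema are over profiles with $\|x(w)\|\le1$.

Condition $\mathbf M_p$ is the usual upper $p$-estimate. The numbers $\mu(n)$ and $\nu(n)$ are the norms of the maps $f\mapsto f^*(t/n)$ and $f\mapsto f^*(t^{1/n})\mathbf 1\{t\le e^{-n}\}$. The criterion of [9] applies the same two changes of variable to the fundamental function of a Lorentz space.

**Lemma 2.1.** *Let $y$ be a profile and $s\ge1$. If $\mathsf P\{|\eta|>y(u)\}\le se^{-u}$ for all $u\ge1$, then $\|\eta\|\le es\|y(w)\|$.*

*Proof.* Put $u_\lambda=\inf\{u:y(u)>\lambda\}$, so that $\mathsf P\{y(w)>\lambda\}=e^{-u_\lambda}$. If $u_\lambda>1$, then letting $u\uparrow u_\lambda$ gives $\mathsf P\{|\eta|>\lambda\}\le se^{-u_\lambda}$. Otherwise $\mathsf P\{|\eta|>\lambda\}\le1\le e\cdot e^{-u_\lambda}$. Apply (1). □

**Lemma 2.2.** *If $1\le u_i\le v$ for $i\in I$, and $W=\sum_{i\in I}u_i$, then*
$$\sum_{i\in I}x_i(u_i)\le(1+2W/v)\,x_\square(v).$$

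*Proof.* Go through the indices in order, and start a new group whenever the sum of the $u_i$ in the current group would exceed $v$. Any two consecutive groups have total greater than $v$, so there are at most $1+2W/v$ groups. Each contributes at most $x_\square(v)$. □

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_n$ be independent and symmetric, let $|\xi_i|$ be distributed as $x_i(w)$ for a profile $x_i$, and let $S=\sum\xi_i$. Let $\eta_i$ be arbitrary random variables with $\eta_i^*=\xi_i^*$. Then*
$$\|\max_i|\eta_i|\|\le4\|S\|,\qquad\|x_\square(w)\|\le7\|S\|.$$
*If all $x_i$ equal $x$, then*
$$\|\max_i|\eta_i|\|\le\|x(w+\ln n)\|\le2\|\max_i|\xi_i|\|\le4\|S\|,\qquad n\,x(u/n)\mathbf 1\{u\ge n\}\le x_\square(u).\tag{3}$$

*Proof.* Put $d(\lambda)=\min\{1,\sum_i\mathsf P\{|\xi_i|>\lambda\}\}$. Independence gives $\mathsf P\{\max|\xi_i|>\lambda\}\ge1-e^{-d(\lambda)}\ge d(\lambda)/2$. Together with Lévy's inequality, this yields
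$$\mathsf P\{\max|\eta_i|>\lambda\}\le d(\lambda)\le2\mathsf P\{\max|\xi_i|>\lambda\}\le4\mathsf P\{|S|>\lambda\}.$$
For equal profiles, $d(\lambda)=\mathsf P\{x(w+\ln n)>\lambda\}$. All assertions about maxima now follow from (1). The last inequality in (3) follows by taking $u_i=u/n$.

We may assume that $\xi_i=\epsilon_ix_i(w_i)$, where the random signs $\epsilon_i$ and the copies $w_i$ of $w$ are all independent. Suppose that $x_\square(u/2)>\lambda$, and choose $I$ and $u_i$ that witness this. The event
$$\{\epsilon_i=1\text{ and }w_i\ge u_i\text{ for all }i\in I\}\cap\Big\{\sum_{i\notin I}\xi_i\ge0\Big\}$$
implies $S>\lambda$. Its probability is at least $e^{-u}/2$, because $\#I\le\sum u_i\le u/2$. By symmetry, $\mathsf P\{|S|>\lambda\}\ge e^{-u}$. Hence $\|x_\square(w/2)\|\le\|S\|$.

In the definition of $x_\square(u)$, at most one $u_i$ exceeds $u/2$. Lemma 2.2 therefore gives
$$x_\square(u)\le\max_ix_i(u)+5x_\square(u/2).$$
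Finally, $\mathsf P\{\max_ix_i(w)>\lambda\}=\max_i\mathsf P\{|\xi_i|>\lambda\}\le2\mathsf P\{|S|>\lambda\}$, so $\|\max_ix_i(w)\|\le2\|S\|$. □

**Lemma 2.4.** *Conditions $\mathbf M_p$ and $\mathbf J_p$ together imply*
$$\mu(n)\le Cn^{1/p},\qquad\nu(n)\le Cn^{-1/p'},\qquad n\ge1.\tag{4}$$
*So does condition $\mathbf H_p^0$. In turn, (4) implies*
$$\Psi(u)\le Ke^{(u-v)/p}\Psi(v),\qquad0\le v\le u,\tag{5}$$
$$\Psi(u)\le K(u/v)^{1/p'}\Psi(v),\qquad1\le u\le v.\tag{6}$$

*Proof.* The first two assertions follow from (3). Taking indicators of half-lines in the definitions of $\mu$ and $\nu$, we get $\Psi(v+\ln n)\le\mu(n)\Psi(v)$ for $v\ge0$, and $\Psi(u)\le\nu(n)\Psi(nu)$ for $u\ge1$. Choose $n=\lceil e^{u-v}\rceil$ in the first inequality and $n=\lfloor v/u\rfloor$ in the second. □

## 3. Necessary and sufficient conditions for $\mathbf H_p$

Let $(\mathbb B,|\cdot|)$ be a separable Banach space. For a random element $\zeta$ of $\mathbb B$, let $\|\zeta\|$ be the norm of $|\zeta|$ in $X$.

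**Definition 3.1.** A functional $\Phi\colon\mathbb B^n\to\mathbb R$ is *admissible* if $|\Phi(z)-\Phi(z')|\le\sum_i|z_i-z_i'|$ for all $z,z'$.

The sum of real variables and the norm of a sum of vectors are admissible.

**Theorem 3.1.** *Assume (5) and (6). If $p=2$, assume also that $X\subset L_2$. Let $\zeta_1,\dots,\zeta_n$ be independent random elements of $\mathbb B$ whose norms $a_i=\|\zeta_i\|$ satisfy $a_1\ge\dots\ge a_n>0$ and $\sum a_i^p=1$. Let $x_i$ be the profile of $|\zeta_i|$, and let $m$ be the profile of $\max_i|\zeta_i|$. Put $a_i=0$ for $i>n$ and, for integers $k,l\ge0$,*
$$c_l=2^{l/p}a_{2^l},\qquad r_k=2^{-\gamma k}+\sum_{l\ge0}2^{-\gamma|k-l|}c_l,\qquad R(u)=\sup_{k\ge0}r_k\Psi(2^k)\mathbf 1\{u\ge2^k\},$$
*where $\gamma=\gamma(p)>0$ is a sufficiently small fixed number. Let $g(u)=\sqrt u$ if $p=2$, and $g=0$ if $p<2$. Then*
$$\mathsf P\big\{|\Phi(\zeta)-\mathsf E\,\Phi(\zeta)|>C\big(m(u)+x_\square(u)+R(u)+g(u)\big)\big\}\le Ce^{-u}\tag{7}$$
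*for every admissible $\Phi$ and all $u\ge1$.*

*Proof.* After enlarging the probability space, the quantile transform gives copies $w_i$ of $w$ such that $|\zeta_i|=x_i(w_i)$ almost surely and the pairs $(\zeta_i,w_i)$ are independent. Choose $v=2^k$ with $v\le u<2v$, and put
$$\tau=\Psi(v)/v^2,\qquad D=\Psi(v)v^{-1/p'},\qquad\theta_i=1+4\max\{0,\ln(i/v)\}.$$
By (6), $KD\ge\Psi(1)\ge1$. Consider the events
$$A_i=\{w_i>v,\ |\zeta_i|>\tau\},\qquad B_i=\{\theta_i<w_i\le v\}.$$
Outside $A_i\cup B_i$, either $|\zeta_i|\le\tau$ or $w_i\le\min\{\theta_i,v\}$. In both cases (2) and (6) give
$$|\zeta_i|\le b_i:=\tau+Ka_i\theta_iD.$$
Let $\zeta_i'=\zeta_i$ if $i>v$ and neither $A_i$ nor $B_i$ occurs, and let $\zeta_i'=0$ otherwise. Put $\Sigma_A=\sum|\zeta_i|\mathbf 1_{A_i}$ and $\Sigma_B=\sum|\zeta_i|\mathbf 1_{B_i}$. Since $\Phi$ is admissible,
$$|\Phi(\zeta)-\mathsf E\,\Phi(\zeta)|\le(\Sigma_A+\mathsf E\,\Sigma_A)+(\Sigma_B+\mathsf E\,\Sigma_B)+2\sum_{i\le v}b_i+|\Phi(\zeta')-\mathsf E\,\Phi(\zeta')|.\tag{8}$$
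We estimate the four terms in turn.

*Step 1.* If $w_i>v$, then $|\zeta_i|\le Ka_ie^{(w_i-v)/p}\Psi(v)$ by (2) and (5). Since $e^{-w_i}$ is uniform on $(0,1)$,
$$\mathsf P\{w_i>v,\ |\zeta_i|>\lambda\}\le e^{-v}\big(Ka_i\Psi(v)/\lambda\big)^p,\qquad\lambda>0.\tag{9}$$
Thus $\sum\mathsf P(A_i)\le K^pv^{2p}e^{-v}$. The probability that at least three of the $A_i$ occur is at most $(\sum\mathsf P(A_i))^3\le Ce^{-2v}$. Consequently,
$$\mathsf P\{\Sigma_A>2m(u)\}\le Ce^{-u}.$$
Integrating (9), we also get
$$\mathsf E\,\Sigma_A\le p'K^pe^{-v}\Psi(v)^p\tau^{1-p}\le C\Psi(v)/v\le Cr_k\Psi(v).$$

*Step 2.* Let $W=\sum w_i\mathbf 1_{B_i}$. We have $\sum_ie^{-\theta_i/2}\le v+\sum_{i>v}(v/i)^2\le2v$, and therefore
$$\mathsf E\,e^{W/2}\le\prod_i\big(1+2e^{-\theta_i/2}\big)\le e^{4v}.$$
Hence $\mathsf E\,W\le8v$ and $\mathsf P\{W>12v\}\le e^{-2v}$. Lemma 2.2 gives $\Sigma_B\le(1+2W/v)x_\square(v)$. It follows that
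$$\mathsf E\,\Sigma_B\le17x_\square(u),\qquad\mathsf P\{\Sigma_B>25x_\square(u)\}\le e^{-u}.$$

*Step 3.* If $2^l\le i<2^{l+1}$, then $a_i\le2^{-l/p}c_l$. Since $\theta_i=1$ for $i\le v$,
$$\sum_{i\le v}b_i\le\Psi(v)\Big(2^{-k}+K\sum_{l\le k}2^{-(k-l)/p'}c_l\Big)\le Cr_k\Psi(v).$$

*Step 4.* Put $b=\sup_{i>v}b_i$ and $\sigma^2=\sum\mathsf E|\zeta_i'|^2$. Write $\Phi(\zeta')-\mathsf E\,\Phi(\zeta')$ as the sum of the martingale differences $d_i$ obtained by revealing the independent elements $\zeta_i'$ one at a time. Given the past, $d_i$ is a centered $1$-Lipschitz function of $\zeta_i'$. So $|d_i|\le2b$, and the conditional variance of $d_i$ is at most $\mathsf E|\zeta_i'|^2$. For such differences, Freedman's inequality [17] states that
$$\mathsf P\Big\{\Big|\sum d_i\Big|>t\Big\}\le2\exp\Big\{-\frac{t^2}{2(\sigma^2+2bt)}\Big\},\qquad t>0.$$
Hence the last term in (8) exceeds $10(\sigma\sqrt v+bv)$ with probability at most $2e^{-2v}$.

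If $2^l\le i<2^{l+1}$ and $l\ge k$, then $\theta_i\le4(l-k+1)$. Therefore
$$bv\le\Psi(v)\Big(2^{-k}+4K\sum_{l\ge k}(l-k+1)2^{-(l-k)/p}c_l\Big)\le Cr_k\Psi(v).$$
If $p=2$, then $\sigma^2\le C\sum a_i^2=C$, so $\sigma\sqrt v\le Cg(u)$.

Now let $p<2$. The proof of (9), with $0$ in place of $v$, gives $\mathsf P\{|\zeta_i|>\lambda\}\le(Ka_i/\lambda)^p$. Hence $\mathsf E|\zeta_i'|^2\le Ca_i^pb_i^{2-p}$. Using $D^{-p}\le K^p$, we obtain
$$\begin{aligned}v\sigma^2&\le Cv\tau^{2-p}+CvD^{2-p}\sum_{i>v}a_i^2\theta_i=C\,\frac{\Psi(v)^2}{D^p}\Big(v^{p-2}+v^{2/p-1}\sum_{i>v}a_i^2\theta_i\Big)\\&\le C\Psi(v)^2\Big(2^{-(2-p)k}+\sum_{l\ge k}(l-k+1)2^{-(l-k)(2/p-1)}c_l^2\Big)\le Cr_k^2\Psi(v)^2.\end{aligned}$$

All these comparisons with $r_k$ hold if $\gamma<1/p'$ and, for $p<2$, also $\gamma<(2-p)/4$. Since $r_k\Psi(v)\le R(u)$, substituting the four estimates into (8) proves (7). □

The next theorem is the main result.

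**Theorem 3.2.** *Let $X$ be a rearrangement invariant space with the Fatou property, and let $1<p\le2$. The following are equivalent.*

(a) *Condition $\mathbf H_p$ holds.*

(b) *Conditions $\mathbf M_p$ and $\mathbf J_p$ hold and, if $p=2$, so does $\mathbf G$.*

(c) *For all independent random elements $\zeta_1,\dots,\zeta_n$ of a separable Banach space with $\|\zeta_i\|<\infty$, and all admissible $\Phi$,*
$$\|\Phi(\zeta)-\mathsf E\,\Phi(\zeta)\|\le C\Big(\sum_{i=1}^n\|\zeta_i\|^p\Big)^{1/p}.\tag{10}$$

*Proof.* (a)⇒(b). Lemma 2.3 gives $\mathbf M_p$ and $\mathbf J_p$. For $p=2$ we use a standard argument based on the central limit theorem. Let $\xi_i$ be independent copies of a bounded symmetric $\xi$, and let $\mathcal N$ be standard normal. The rearrangements of $n^{-1/2}\sum_{i\le n}\xi_i$ converge almost everywhere to $\|\xi\|_2\,\mathcal N^*$. By the Fatou property,
$$\|\xi\|_2\,\|\mathcal N\|\le C\|\xi\|.$$
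Thus $\|\mathcal N\|<\infty$ and, by truncation, $X\subset L_2$. The variable $\sqrt{2w}$ is distributed as the length of a standard normal vector in the plane, so $\|\sqrt w\|<\infty$.

(b)⇒(c). Discard zero elements, reorder the others, and rescale so that $\sum a_i^p=1$. Lemma 2.4 shows that Theorem 3.1 applies. By Lemma 2.1,
$$\|\Phi(\zeta)-\mathsf E\,\Phi(\zeta)\|\le C\big(\|m(w)\|+\|x_\square(w)\|+\|R(w)\|+\|g(w)\|\big).\tag{11}$$
The first, second and fourth terms are bounded by virtue of $\mathbf M_p$, $\mathbf J_p$ and $\mathbf G$.

Since the $a_i$ do not increase, $\sum c_l^p\le2$. Young's convolution inequality then gives $\sum r_k^p\le C$. The variable $r_k\Psi(2^k)\mathbf 1\{w\ge2^k\}$ has norm $r_k$. Hence $\mathbf M_p$ and the Fatou property give
$$\|R(w)\|\le C\Big(\sum_kr_k^p\Big)^{1/p}\le C.$$

(c)⇒(a). Take $\mathbb B=\mathbb R$ and $\Phi(z)=\sum z_i$. □

**Theorem 3.3.** *For $X$ and $p$ as in Theorem 3.2, the following are equivalent.*

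(a) *Condition $\mathbf H_p^0$ holds.*

(b) *$\mu(n)=O(n^{1/p})$, $\nu(n)=O(n^{-1/p'})$ and, if $p=2$, condition $\mathbf G$ holds.*

(c) *Assertion* (c) *of Theorem 3.2 holds for identically distributed $\zeta_i$.*

*Proof.* The derivation of $\mathbf G$ above used only identically distributed variables. Together with Lemma 2.4, it gives (a)⇒(b). The implication (c)⇒(a) is clear.

Assume (b), and normalize so that $a_i=n^{-1/p}$. Inequality (11) holds as before, and $\|g(w)\|<\infty$. By (3), $\|m(w)\|\le\mu(n)n^{-1/p}\le C$. We have $c_l=(2^l/n)^{1/p}$ for $2^l\le n$ and $c_l=0$ otherwise. Hence $\sum c_l\le C$, and the triangle inequality gives $\|R(w)\|\le\sum r_k\le C$.

It remains to bound $\|x_\square(w)\|$. Let $x$ be the common profile and $L=\lceil\log_2n\rceil$. Suppose that $u_i\ge1$ and $\sum u_i\le u$. At most $2^{j+1}$ indices satisfy $2^{-j-1}u<u_i\le2^{-j}u$, and at most $2^L$ satisfy $u_i\le2^{-L}u$. An index with $u_i\le2^{-j}u$ exists only if $u\ge2^j$. Therefore
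$$x_\square(u)\le\sum_{j=0}^L2^{j+1}x(2^{-j}u)\mathbf 1\{u\ge2^j\},$$
and $\|x_\square(w)\|\le n^{-1/p}\sum_{j\le L}2^{j+1}\nu(2^j)\le C$. □

Condition $\mathbf J_p$ need not be checked if $\nu$ decays slightly faster than (4) requires.

**Corollary 3.1.** *If $\sum_j2^{j/p'}\nu(2^j)<\infty$, then $\mathbf M_p$ implies $\mathbf J_p$.*

*Proof.* Let $s_N(z)$ be the largest sum of at most $N$ of the nonnegative numbers $z_1,\dots,z_n$. Form a random set $I$ by including each index independently with probability $1/N$. Each index in this sum is the only one of them in $I$ with probability at least $1/(eN)$. Hence $s_N(z)\le eN\,\mathsf E_I\max_{i\in I}z_i$. By $\mathbf M_p$ and Jensen's inequality,
$$\|s_N(\eta_1,\dots,\eta_n)\|\le CN^{1/p'}\Big(\sum\|\eta_i\|^p\Big)^{1/p}$$
for nonnegative random variables $\eta_i$. The grouping used in the preceding proof gives
$$x_\square(u)\le\sum_{j\ge0}s_{2^{j+1}}\big((x_i(2^{-j}u)\mathbf 1\{u\ge2^j\})_{i\le n}\big).$$
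Put $u=w$, take norms, and sum over $j$. □

## 4. The spaces $\mathbf F_\psi(\Omega)$ and Orlicz spaces

**Lemma 4.1.** *Suppose that $\|\Psi(w/2)\|<\infty$, $X\subset L_p$, and that $\mathbf M_p$ and (6) hold. Then $\mathbf H_p$ holds.*

*Proof.* Let $a_i=\|x_i(w)\|$ with $\sum a_i^p=1$. If $1\le u_i\le u/2$, then (2) and (6) give
$$x_i(u_i)\le Ka_i(2u_i/u)^{1/p'}\Psi(u/2).$$
If $\sum u_i\le u$, at most one $u_i$ exceeds $u/2$. By Hölder's inequality,
$$x_\square(u)\le\max_ix_i(u)+2K\Psi(u/2).$$
This proves $\mathbf J_p$. For $p=2$, (6) also gives $\sqrt u\le C\Psi(u/2)$, so $\mathbf G$ holds. Apply Theorem 3.2. □

**Theorem 4.1.** *Let $1<p\le2$. In $\mathbf F_\psi(\Omega)$, each of the conditions $\mathbf H_p$ and $\mathbf H_p^0$ holds if and only if*
$$u^{-1/p'}\inf_{q\ge1}e^{u/q}\psi(q)\quad\text{is almost increasing on }[1,\infty).\tag{12}$$
*Property (12) holds if $q^{-1/p'}\psi(q)$ is almost increasing. The converse is true when $\ln\psi(1/s)$ is convex in $s\in(0,1]$.*

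By Hölder's inequality, the convexity assumption holds whenever $\psi(q)=\|\eta\|_q$ for some random variable $\eta$.

*Proof.* Property (12) is (6), so it is necessary by Lemma 2.4.

For sufficiency, note that $\mathbf F_\psi(\Omega)\subset L_2$. For $q\ge2$,
$$\|\max|\xi_i|\|_q\le\Big(\sum\|\xi_i\|_q^q\Big)^{1/q}\le\psi(q)\Big(\sum\|\xi_i\|^p\Big)^{1/p}.$$
The norms with $q<2$ are bounded by the norm with $q=2$, so $\mathbf M_p$ holds. Since $\Psi(w/2)\le e^{w/(2q)}\psi(q)$, we have $\|\Psi(w/2)\|_q\le2^{1/q}\psi(q)$ for every $q$. Lemma 4.1 gives $\mathbf H_p$.

Put $\alpha=1/p'$, and suppose that $\psi(\lambda q)\ge c\lambda^\alpha\psi(q)$ for all $\lambda,q\ge1$. Let $u,\lambda\ge1$. If $q\ge\lambda$, then
$$e^{\lambda u/q}\psi(q)\ge c\lambda^\alpha e^{u/(q/\lambda)}\psi(q/\lambda)\ge c\lambda^\alpha\Psi(u).$$
If $q<\lambda$, then
$$e^{\lambda u/q}\psi(q)\ge e^u(\lambda/q)\,cq^\alpha\ge c\lambda^\alpha\Psi(u).$$
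Thus $\Psi(\lambda u)\ge c\lambda^\alpha\Psi(u)$, which is (12).

Conversely, assume this last inequality and the convexity. For $q>1$, let $-u\le0$ be the slope of a supporting line of $\ln\psi(1/s)$ at $s=1/q$. Then $\Psi(u)=e^{u/q}\psi(q)$. With $u'=\max\{u,1\}$,
$$\psi(\lambda q)\ge e^{-u'/q}\Psi(\lambda u')\ge c\lambda^\alpha e^{-1}e^{-u/q}\Psi(u)=ce^{-1}\lambda^\alpha\psi(q).$$
The case $q=1$ follows by continuity. □

**Example 4.1.** Consider, up to normalization, the three families used in [1], and note that $\Psi(u)\le e\psi(u)$ for $u\ge1$. For $\psi(q)=q^\alpha$ we recover the known fact that $\mathbf H$ holds exactly when $\alpha\ge1/2$. For $\psi(q)=e^{aq^\beta}$ it holds for all $a,\beta>0$. For $\psi(q)=(\ln(q+1))^\lambda$ no condition $\mathbf H_p^0$ holds. In particular, the assumption $\mathbf H$ on which [1, Example 3.3] relies is not satisfied.

**Example 4.2.** Power bounds on $\psi$ do not suffice. Take a rapidly increasing sequence $q_j$ and a function $\psi$ with
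$$q\le\psi(q)\le q^2,\qquad\psi(q_j)=q_j^2,\qquad\psi(q_j^2)=2q_j^2.$$
Treating $q\le q_j$ and $q>q_j$ separately, we get $\Psi(2q_j\ln q_j)\ge q_j^2$. On the other hand, $\Psi(q_j^2)\le2eq_j^2$. Thus (12) fails for every $p$.

**Theorem 4.2.** *Let $1<p\le2$. In $L_U(\Omega)$, each of the conditions $\mathbf H_p$ and $\mathbf H_p^0$ holds if and only if $U(x)/x^p$ is almost increasing and $\ln(1+U(x))/x^{p'}$ is almost decreasing on $[1,\infty)$.*

*Proof.* Under the substitution $x=\Psi(u)$, that is, $U(x)=e^u$, the two requirements are equivalent to (5) and (6). They are therefore necessary by Lemma 2.4.

Conversely, the first requirement gives $L_U(\Omega)\subset L_p$. Let $a_i=\|\xi_i\|>0$ with $\sum a_i^p=1$. On $\{|\xi_i|\ge1\}$ we have $U(|\xi_i|)\le Ca_i^pU(|\xi_i|/a_i)$. Hence $\mathsf E\,U(\max|\xi_i|)\le1+C$, and the convexity of $U$ gives $\mathbf M_p$. Finally, $\mathsf E\,U(\Psi(w/2))=\mathsf E\,e^{w/2}=2$, so Lemma 4.1 applies. □

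In these two classes $\mathbf H$ and $\mathbf H_2^0$ coincide. In general they do not, and $\mathbf J_2$ in Theorem 3.2 cannot be replaced by the bound on $\nu$.

**Theorem 4.3.** *There is a rearrangement invariant space with the Fatou property that satisfies $\mathbf G$, $\mathbf M_2$ and $\mathbf H_2^0$, but not $\mathbf H$.*

*Proof.* For a sequence $y=(y_k)_{k\ge1}$, put
$$[y]=\sup\Big\{(N\cdot\#I)^{-1/2}\sum_{k\in I}|y_k|:\ N\ge1,\ \varnothing\ne I\subset\{1,\dots,N\}\Big\}.$$
Then $|y_k|\le\sqrt k\,[y]$ and $[y]\le\sup|y_k|$. A shift to the right, with zeros inserted, does not increase this norm. A shift by $j$ places to the left increases it by a factor of at most $\sqrt{1+j}$. Splitting $I$ according to where a maximum is attained and using the Cauchy inequality, we get $[\max_i|y^{(i)}|]^2\le\sum_i[y^{(i)}]^2$.

Define $X$ by
$$\|\xi\|=[y(\xi)],\qquad y_k(\xi)=2^{(1-k)/2}\|\xi\|_{2^k}.$$
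This norm has the Fatou property, so $X$ is complete, and $\|1\|=1$. Condition $\mathbf G$ holds because $y_1(\xi)=\|\xi\|_2$ and $\|\sqrt w\|_q\le C\sqrt q$.

If $\sum\|\xi_i\|^2=1$ and $q=2^k$, then
$$y_k(\max|\xi_i|)\le\Big(\sum_iy_k(\xi_i)^q\Big)^{1/q}\le k^{1/q}\big(\max_iy_k(\xi_i)\big)^{1-2/q}\le2\big(1+\max_iy_k(\xi_i)\big).$$
This proves $\mathbf M_2$. By (3), $\mu(n)\le C\sqrt n$.

Next let $n=2^j$, let $\xi=x(w)$ with $\|\xi\|\le1$, and let $\eta=x(w/n)\mathbf 1\{w\ge n\}$. For $r\ge2$ we have $x(s)^re^{-s}\le\mathsf E\,\xi^r$, and hence
$$\mathsf E\,\eta^{nr}=n\int_1^\infty\big(x(s)^re^{-s}\big)^n\,ds\le n(\mathsf E\,\xi^r)^n.$$
Thus $\|\eta\|_{nr}\le2\|\xi\|_r$, which gives $y_k(\eta)\le2n^{-1/2}y_{k-j}(\xi)$ for $k>j$. For $q=2^k\le n$, Hölder's inequality gives
$$\|\eta\|_q\le e^{-n/(2q)}\|\eta\|_{2n}\le2e^{-n/(2q)},$$
so $y_k(\eta)\le3n^{-1/2}$. Hence $\|\eta\|\le5n^{-1/2}$. Since $\nu$ does not increase, $\nu(n)\le Cn^{-1/2}$ for all $n$. Theorem 3.3 gives $\mathbf H_2^0$.

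It remains to disprove $\mathbf J_2$. Fix a large $N$. For $N\le i\le4N$, put $z_i(i+r)=\sqrt{N/r}$ for $1\le r\le N$, and $z_i(l)=0$ for all other integers $l$. Then $[z_i]\le2$. Consider the profiles
$$x_i(u)=\sum_l2^{l/2}z_i(l)\mathbf 1\{u\ge2^l\}.$$
The triangle inequality in $L_{2^k}$ gives
$$y_k(x_i(w))\le\sqrt2\sum_{s\in\mathbb Z}2^{s/2}e^{-2^s}z_i(k+s).$$
By the bounds for shifts, $\|x_i(w)\|\le C$. Therefore $(\sum_i\|x_i(w)\|^2)^{1/2}\le C\sqrt N$.

Let $h=\sum_{r\le N}1/r$ and $j_r=\lceil\log_2(rh)\rceil$. Then $\sum_{r\le N}2^{-j_r}\le1$, and $j_r\le N$ when $N$ is large. For $3N<k\le4N$, the indices $i_r=k-j_r-r$, $1\le r\le N$, are distinct and lie in $[N,4N]$. Taking $u_{i_r}=2^{k-j_r}$, we get
$$x_\square(2^k)\ge\sum_{r\le N}2^{(k-j_r)/2}\sqrt{N/r}\ge2^{k/2}\sqrt{Nh/2}.$$
Since $\|x_\square(w)\|_{2^k}\ge e^{-1}x_\square(2^k)$, it follows that $y_k(x_\square(w))\ge e^{-1}\sqrt{Nh}$ for these $N$ values of $k$. Hence $\|x_\square(w)\|\ge\sqrt{Nh}/(2e)$. As $h\to\infty$ with $N$, condition $\mathbf J_2$ fails. By Theorem 3.2, so does $\mathbf H$. □

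## 5. Reliability and accuracy of the Monte Carlo method

As in [1], an integral with respect to a probability measure is written as $\mathsf E\,\xi$ and approximated by the mean $Z_n$ of $n$ independent copies of $\xi$. Put
$$e_n(X)=\sup\{\|Z_n-\mathsf E\,\xi\|:\|\xi\|\le1\}.$$
By (2), the accuracy $\Psi(\ln(1/\delta))\,e_n(X)\|\xi\|$ is attained with reliability $1-\delta$ for every $0<\delta<1$. Theorem 3.3 describes exactly when $e_n(X)=O(n^{-\alpha})$ for a given $0<\alpha\le1/2$. It also yields the exponent of convergence.

**Theorem 5.1.** *For every rearrangement invariant space with the Fatou property, the limits*
$$\alpha_1=1-\lim_{n\to\infty}\frac{\ln\mu(n)}{\ln n}\in[0,1],\qquad\alpha_2=-\lim_{n\to\infty}\frac{\ln\nu(n)}{\ln n}\in[0,\infty]$$
*exist, and*
$$\lim_{n\to\infty}\frac{\ln e_n(X)}{\ln n}=-\min\{1/2,\alpha_1,\alpha_2\}.$$

*Proof.* Both $\mu$ and $\nu$ are monotone and submultiplicative, with $1\le\mu(n)\le n$ and $0<\nu(n)\le1$. The limits exist by Fekete's lemma along powers of $2$ and by monotonicity.

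Lemma 2.3 gives $e_n\ge\mu(n)/(4n)$ and $e_n\ge\nu(n)/7$. Random signs give $e_n\ge(3n)^{-1/2}$ by Khinchin's inequality. This proves the lower bound.

For the upper bound, note that $e_n\le2$ always. If $0<\alpha<\min\{1/2,\alpha_1,\alpha_2\}$, then (4) holds with $p=1/(1-\alpha)<2$. Theorem 3.3 gives $e_n=O(n^{-\alpha})$. □

Now let $T$ be a compact metric space and let $\xi(t)$, $t\in T$, be a process with continuous paths. Put $I(t)=\mathsf E\,\xi(t)$, let $Z_n(t)$ be the mean of $n$ independent copies, and let $\Delta_n=\sup_t|Z_n(t)-I(t)|$.

**Theorem 5.2.** *Let $X$ satisfy* (b) *of Theorem 3.3, and let $A=\|\sup_t|\xi(t)|\|<\infty$. Then, for all $n$ and $0<\delta<1$,*
$$\mathsf P\big\{\Delta_n>\mathsf E\,\Delta_n+CA\,n^{-1/p'}\Psi(\ln(1/\delta))\big\}\le\delta,$$
*where $C$ depends only on $X$ and $p$.*

*Proof.* Apply Theorem 3.3(c) in $\mathbb B=C(T)$ to $\Phi(z)=|\sum z_i-nI|$. This gives $\|\Delta_n-\mathsf E\,\Delta_n\|\le CAn^{-1/p'}$. Now use (2). □

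The term $\mathsf E\,\Delta_n$ does not depend on $\delta$. Under the assumptions of [1, Theorem 3.1] it is $O(n^{-1/2})$.

Finally, we show that a failure of $\mathbf H$ in $\mathbf F_\psi(\Omega)$ cannot be repaired by changing the method. A *method with $n$ nodes* is a measurable randomized procedure that evaluates $f$ at no more than $n$ points of $(0,1)$ and returns a number $Q(f)$. The points may be chosen adaptively and the output may be nonlinear. The method receives no other information about $f$, and in particular it is not given $\|f\|$.

**Theorem 5.3.** *Suppose that a method with $n$ nodes satisfies*
$$\Big\|Q(f)-\int_0^1f(s)\,ds\Big\|\le\rho_n\|f\|\tag{13}$$
*for all step functions $f$, where both norms are those of $X$. Then*
$$\rho_n\ge\frac1{32}\sup_{u\ge1}\frac{\Psi(u)}{\Psi(nu)}.$$
*Consequently, in $\mathbf F_\psi(\Omega)$ a sequence of methods satisfying (13) with $\rho_n=O(n^{-1/2})$ exists if and only if $\mathbf H$ holds.*

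*Proof.* We may assume that $\rho_n\le1/8$. Then $\mathsf E|Q(1)-1|\le1/8$, so $\mathsf P\{Q(1)\ge3/4\}\ge1/2$.

Fix $u\ge1$ and put $d=\lfloor e^u\rfloor\ge2$. Partition $(0,1)$ into $dN$ equal intervals. Let $V$ be the union of $N$ of them, chosen uniformly at random and independently of the method. For large $N$, any given set of at most $n$ points lies in $V$ with probability at least $d^{-n}/2$.

If all the nodes used for the integrand $1$ lie in $V$, the method runs in the same way for $\mathbf 1_V$. Hence there is a fixed $V$ with $\mathsf P\{Q(\mathbf 1_V)\ge3/4\}\ge d^{-n}/4$. The integral of $\mathbf 1_V$ is $1/d\le1/2$. By (13) and (2),
$$\frac{\rho_n}{\Psi(\ln d)}\ge\frac1{4\Psi(n\ln d+\ln4)}\ge\frac1{16\Psi(nu)}.$$
Since $\Psi(\ln d)\ge\Psi(u)/2$, the first assertion follows.

If $\rho_n=O(n^{-1/2})$, this bound gives (12) with $p=2$, and Theorem 4.1 gives $\mathbf H$. Conversely, under $\mathbf H$ the mean $Z_n$ has the required property. □

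## 6. Concluding remarks

Condition $\mathbf H$ and its analogues for $1<p<2$ have been characterized in all rearrangement invariant spaces with the Fatou property. For independent copies the criterion involves only the sequences $\mu$ and $\nu$ and, when $p=2$, condition $\mathbf G$. For the spaces $\mathbf F_\psi(\Omega)$ and Orlicz spaces it can be read from the generating function. In $\mathbf F_\psi(\Omega)$, the hypothesis of [1] is exactly the condition under which some randomized method attains the error bound $Cn^{-1/2}\|f\|$. We have not optimized the constants, and Theorem 5.1 determines the error only up to a factor $n^{o(1)}$.
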